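\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hom}{\mathcal{H}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Tay}{\mathsf{T}}
\newcommand{\Rem}{\mathrm{Rem}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\eps}{\varepsilon}

\title{Gradient-free stochastic optimization of derivatives:\\ sharp dependence on the dimension and on the operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function $g$ on $\R^d$ of H\"older smoothness $\beta+k$, $\beta\ge2$, is observed through $N$ sequential noisy queries, and a strongly convex $k$-th order derivative of $g$ is to be minimized. We prove that the minimax error is of order $\min\{1,d^2/N\}^{(\beta-1)/(\beta+k)}$ for all $N$ and $d$. This improves both the upper and the lower bound of Akhavan, Louati and Tsybakov, and answers their question about the role of the dimension. The result holds for mixed derivatives and, more generally, for every target $P(\partial)g$ with $P$ a homogeneous polynomial of degree $k$. For $\beta>2$ and large $N$ we determine the risk up to factors depending only on $\beta$ and $k$. It is proportional to the squared nuclear norm of $P$. Finally, in fixed dimension and for $k\ge1$, we find the rate uniformly as the strong convexity parameter decreases to zero. For convex targets it is $N^{-\beta/(2(\beta+k))}$.
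\end{abstract}

\section{Introduction}

In an indirect optimization problem, the function that can be measured differs from the function to be minimized. Akhavan, Louati and Tsybakov \cite{ALT} introduced a basic model of this kind, in which one queries $g$ with noise and minimizes $f=\partial_j^kg$. For $g$ of smoothness $\beta+k$ and strongly convex $f$, they showed that the minimax error after $N$ queries lies, up to constants, between
\begin{equation}\label{eq:old}
N^{-\frac{\beta-1}{\beta+k}}\qquad\text{and}\qquad d^{\frac{2\beta+k-1}{\beta+k}}\,N^{-\frac{\beta-1}{\beta+k}}.
\end{equation}
They left open the correct power of $d$, the case of mixed derivatives, and the case of targets that are only convex. The first question has since been settled for the direct problem $k=0$ \cite{Zhang,Loginov}. For $k\ge1$ we know of no improvement on \eqref{eq:old}.

We show that neither side of \eqref{eq:old} is sharp. The number of queries needed for accuracy $\eps$ is of order
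\[
d^2\,\eps^{-(\beta+k)/(\beta-1)},
\]
so the order of differentiation affects the power of $\eps$ but not the power of $d$. In comparison, the upper bound in \eqref{eq:old} has $d^{2+(k+1)/(\beta-1)}$ in place of $d^2$. We obtain this as a special case of a result on all homogeneous differential operators with constant coefficients.

\paragraph{Notation.}
The Euclidean norm is $\|\cdot\|$ and $B$ is its closed unit ball. The set $\Theta\subset\R^d$ is convex and compact, has diameter $R$, and contains a ball of radius $r>0$. We put $\Theta^+=\Theta+B$ and write $\Pi_\Theta$ for the projection on $\Theta$. The norm $\|D^m\phi(x)\|$ is the supremum of $|\partial_{v_1}\cdots\partial_{v_m}\phi(x)|$ over unit vectors $v_1,\dots,v_m$. Unless stated otherwise, $c,C,c_0,c_1$ are positive constants depending \emph{only on $\beta$ and $k$}. The dependence of primed constants is specified where they occur.

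Let $\Hom_m$ be the space of real homogeneous polynomials of degree $m$ on $\R^d$. Fix $k\ge0$ and $P\in\Hom_k\setminus\{0\}$. The target is $f=P(\partial)g$. The \emph{nuclear norm} $\nu=\|P\|_*$ is the minimum of $\sum_i|\lambda_i|$ over the finite representations
\begin{equation}\label{eq:rep}
P(x)=\sum_{i}\lambda_i\prod_{m=1}^k\langle v_{i,m},x\rangle,\qquad \|v_{i,m}\|=1.
\end{equation}
It equals $1$ for $\partial_j^k$, lies in $[k^{-k/2},1]$ for a mixed partial derivative, and equals $d$ for the Laplacian (Section~\ref{sec:nuclear}).

Given $\alpha\ge0$ and positive $L,L_f,G,G_g,\bar L$, the class $\F^P_\alpha$ consists of the functions $g$ for which
\begin{enumerate}
\item[(a)] $g$ is in the H\"older class $\F_{\beta+k}(L)$ of Section~\ref{sec:holder};
\item[(b)] $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\alpha2\|y-x\|^2$ for $x,y\in\Theta$;
\item[(c)] $\|\nabla f(x)-\nabla f(y)\|\le L_f\|x-y\|$ for $x,y\in\Theta$;
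\item[(d)] $\sup_\Theta\|\nabla f\|\le G$;
\item[(e)] $\sup_{\Theta^+}\|\nabla g\|\le G_g$;
\item[(f)] $\|\nabla g(x)-\nabla g(y)\|\le\bar L\|x-y\|$ for $x,y\in\Theta^+$;
\item[(g)] some minimizer of $f$ over $\Theta$ is an interior point.
\end{enumerate}
For $P(x)=x_j^k$ and $\alpha>0$ this is exactly the class of \cite{ALT}.

\paragraph{Contributions:}
\begin{itemize}
\item \textbf{A faster algorithm.} Theorem~\ref{thm:upper} gives an error of order $(d^2/N)^{(\beta-1)/(\beta+k)}$, which is smaller than the upper bound in \eqref{eq:old} by the factor $d^{(k+1)/(\beta+k)}$. Conditions (c), (f) and (g) are not used. For pure and mixed partial derivatives, all quantitative assumptions concern $f$ alone.
\item \textbf{A matching lower bound for every operator.} Theorem~\ref{thm:lower} raises the lower bound in \eqref{eq:old} by the factor $d^{2(\beta-1)/(\beta+k)}$ when $N\ge d^2$. For $\beta>2$ and large $N$, the two theorems show that the minimax risk is
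\[
\frac{\|P\|_*^2\,L^2}{\alpha}\Bigl(\frac{\sigma^2d^2}{L^2N}\Bigr)^{\frac{\beta-1}{\beta+k}}
\]
up to factors depending only on $\beta$ and $k$, where $\sigma^2$ is the noise variance. The main new tool is a dimension-free bound for a polynomial solution of $P(\partial)q=\|x\|^2$ (Lemma~\ref{lem:division}).
\item \textbf{Vanishing strong convexity.} For fixed $d$ and $k\ge1$, Theorem~\ref{thm:convex} gives the rate uniformly in $\alpha$, including $\alpha=0$, without logarithmic loss.
\end{itemize}

Sections~\ref{sec:problem} and~\ref{sec:related} describe the model and earlier work. The algorithm is built in Section~\ref{sec:prel}. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.

\section{Problem setting}\label{sec:problem}

We write $f^\star=\min_\Theta f$ and let $x^\star$ be a point of $\Theta$ where this value is attained.

\medskip\noindent\textit{Sequential oracle.}
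The $t$-th query $z_t\in\R^d$ returns $y_t=g(z_t)+\xi_t$. It is a measurable function of the earlier observations and of a random seed, which is independent of the whole sequence $(\xi_t)$. After at most $N$ queries the learner outputs $\hat x_N\in\Theta$, a measurable function of the observations and the seed. As in \cite{ALT}, the upper bounds require only $\E\xi_t^2\le\sigma^2$, where $\sigma>0$. The noise may be dependent and need not be centered.

\medskip\noindent\textit{Performance criterion.}
The minimax risk is
\[
\Risk_N=\inf\ \sup_{g\in\F^P_\alpha}\E\bigl[f(\hat x_N)-f^\star\bigr],
\]
where the infimum runs over all such procedures and the $\xi_t$ are i.i.d.\ $\mathcal N(0,\sigma^2)$.

\medskip\noindent\textit{Indirect observations.}
A given $f$ has many preimages under $P(\partial)$, and the information in the data depends on which one is queried. A sharp lower bound needs preimages that are as small as possible, uniformly in $d$. For $\partial_j^k$ one can integrate along a coordinate. For general $P$ we obtain them by duality.

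\section{Related work}\label{sec:related}

For $k=0$, the rate $N^{-(\beta-1)/\beta}$ is due to Polyak and Tsybakov \cite{PT}. Akhavan, Chzhen, Pontil and Tsybakov \cite{ACPT} proved the upper bound $(d^2/N)^{(\beta-1)/\beta}$. Its optimality goes back to Shamir \cite{Shamir} for $\beta=2$. For $\beta>2$ it was proved recently by Zhang et al.\ \cite{Zhang} and by Loginov et al.\ \cite{Loginov}, the latter with sharp dependence on the other parameters as well. We claim no new rate for $k=0$.

For $k\ge1$, the closest work is \cite{ALT}. Paquier, Tsybakov, Portier and Kalan \cite{Paquier} minimize partial derivatives without any convexity. In our notation their rate is $(\log N/N)^{\beta/(2\beta+2k+d)}$.

We borrow several devices from the direct problem. Randomization on the sphere is used in \cite{NY,BP}, and its analysis by the Poincar\'e inequality comes from \cite{ACPT}. Extrapolation over finitely many radii goes back to Fabian \cite{Fabian} and also appears in \cite{Zhang,Loginov}. The weighted average of the iterates is that of \cite{LSB}. In the lower bound, we follow \cite{Zhang} in placing a hypercube of perturbations under a single radial cutoff and summing the information over coordinates. For $k=0$ our hypotheses reduce to theirs.

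Lemma~\ref{lem:division} is what allows that scheme to handle an arbitrary operator. Its proof uses the classical argument of Fischer for polynomial Dirichlet problems (see \cite{AGV}) to bound the nuclear norm of a product from below. Dimension-free inequalities of this type for coefficient norms are in \cite{BBEM}.

Our procedure for convex targets belongs to the family of ellipsoidal localization methods based on function values \cite{NY,AFHKR}. For $k=0$ and fixed $d$, such methods reach $N^{-1/2}$ up to logarithms. See \cite{CRTA} for a sharp treatment of $k=0$, $d=1$.

\section{Preliminaries}\label{sec:prel}

\subsection{H\"older class}\label{sec:holder}

For $s>0$, let $\Tay_x\phi$ be the Taylor polynomial of $\phi$ at $x$ of degree $\lceil s\rceil-1$. The class $\F_s(L)$ consists of the $\phi\in C^{\lceil s\rceil-1}(\R^d)$ with $|\phi(z)-\Tay_x\phi(z)|\le L\|z-x\|^s$ for all $x,z$. We put $\ell=\lceil\beta\rceil-1$. The next lemma shows that this scalar condition controls derivatives with no loss in the dimension.

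\begin{lemma}\label{lem:taylor}
(i) If $p$ is a polynomial of degree at most $n$ and $t>0$, then $\|D^mp(z)\|\le C_nt^{-m}\sup_{z+tB}|p|$ for $m\le n$, where $C_n$ depends only on $n$.

(ii) If $\phi\in\F_s(L)$ and $m<s$, then $\|D^m(\phi-\Tay_x\phi)(z)\|\le C_sL\|z-x\|^{s-m}$, where $C_s$ depends only on $s$.
\end{lemma}

Fix a representation \eqref{eq:rep} with $\sum_i|\lambda_i|=\nu$. Put $f_i=\partial_{v_{i,1}}\cdots\partial_{v_{i,k}}g$, so that $f=\sum_i\lambda_if_i$. The only smoothness needed for the upper bounds is
\begin{equation}\tag{H}\label{H}
g\in C^k(\R^d),\qquad f_i\in\F_\beta(L)\quad\text{and}\quad\sup_\Theta\|\nabla f_i\|\le M\quad\text{for all }i.
\end{equation}

\begin{lemma}\label{lem:H}
For $\beta>1$, conditions (a) and (e) imply \eqref{H} with $CL$ in place of $L$ and with $M=C(G_g+L)$.
\end{lemma}

\subsection{Nuclear norm}\label{sec:nuclear}

On $\Hom_m$, the unit ball of $\|\cdot\|_*$ is the convex hull of the compact set of polynomials $\pm\prod_{l\le m}\langle v_l,x\rangle$ with unit $v_l$. In particular, the minimum defining the norm is attained. For $p\in\Hom_m$ the derivative $D^mp$ is constant, and we write $[p]=\|D^mp\|$. The pairing $(Q,p)\mapsto Q(\partial)p$ on $\Hom_m\times\Hom_m$ is nondegenerate, and by the description of the unit ball, $[\cdot]$ is the norm dual to $\|\cdot\|_*$. Hence
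\begin{equation}\label{eq:dual}
\|Q\|_*=\max\{Q(\partial)p:\ p\in\Hom_m,\ [p]\le1\}.
\end{equation}
Taking $p=\langle u,x\rangle^k/k!$ shows that $\|P\|_*\ge|P(u)|$ for unit $u$. For $P=\prod_lx_l^{m_l}$, the choice $u_l=\sqrt{m_l/k}$ gives the values stated in the introduction. For the Laplacian, take $p=\|x\|^2/2$.

\subsection{Gradient estimator and algorithm}

Let $w_a=(-1)^{a-1}\binom{\ell+1}{a}$ for $a=1,\dots,\ell+1$. Differences of order $\ell+1$ vanish on univariate polynomials $p$ of degree at most $\ell$, so for these
\begin{equation}\label{eq:weights}
\sum_aw_a\,p(a)=p(0).
\end{equation}
For a bandwidth $h>0$, we approximate $f_i(z)$ by
\begin{equation}\label{eq:A}
A_i(z)=\sum_{a=1}^{\ell+1}\frac{w_a}{(2ah)^k}\sum_{e\in\{\pm1\}^k}e_1\cdots e_k\;g\Bigl(z+ah\sum_{m=1}^ke_mv_{i,m}\Bigr).
\end{equation}
Let $\hat A_i(z)$ be the same sum with each value of $g$ replaced by a new noisy query.

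At step $t$, draw $\zeta_t$ uniformly on the unit sphere and, independently, an index $I_t$ with $\mathbb P(I_t=i)=|\lambda_i|/\nu$. Set
\begin{equation}\label{eq:est}
\tilde g_t=\nu d\,\sign(\lambda_{I_t})\,\zeta_t\sum_{b=1}^{\ell+1}\frac{w_b}{2bh}\Bigl(\hat A_{I_t}(x_t+bh\zeta_t)-\hat A_{I_t}(x_t-bh\zeta_t)\Bigr).
\end{equation}
The queries are made in a fixed order of the summation indices. Their number, $n_0=2^{k+1}(\ell+1)^2$, depends only on $\beta$ and $k$. Starting from any $x_1\in\Theta$, run $T=\lfloor N/n_0\rfloor$ steps and average:
\begin{equation}\label{eq:alg}
x_{t+1}=\Pi_\Theta(x_t-\eta_t\tilde g_t),\qquad\eta_t=\frac4{\alpha(t+1)},\qquad\hat x_N=\frac2{T(T+1)}\sum_{t=1}^Tt\,x_t.
\end{equation}
If $T=0$, output $x_1$. We denote by $\mathcal G_t$ the $\sigma$-field generated by \emph{all} the noise variables and by $(\zeta_s,I_s)_{s<t}$. Then $x_t$ is $\mathcal G_t$-measurable and $(\zeta_t,I_t)$ is independent of $\mathcal G_t$.

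\section{Main results}\label{sec:main}

Both bounds are expressed through the bandwidth
\[
h_N=\Bigl(\frac{\sigma^2d^2}{L^2N}\Bigr)^{\frac1{2(\beta+k)}}.
\]

\subsection{Upper bound}

\begin{lemma}[Bias]\label{lem:bias}
If $\beta>1$ and \eqref{H} holds, then $\|\E[\tilde g_t\mid\mathcal G_t]-\nabla f(x_t)\|\le C\nu Lh^{\beta-1}$ for every $h>0$.
\end{lemma}

\begin{lemma}[Second moment]\label{lem:moment}
Under the same assumptions,
\[
\E\|\tilde g_t\|^2\le C\nu^2\bigl(dM^2+dL^2h^{2(\beta-1)}+d^2\sigma^2h^{-2(k+1)}\bigr).
\]
\end{lemma}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\beta>1$ and $\alpha>0$, and assume \eqref{H} and (b). For all $N,d\ge1$, algorithm \eqref{eq:alg} with $h=h_N$ satisfies
\[
\E\bigl[f(\hat x_N)-f^\star\bigr]\le\frac{C\nu^2}{\alpha}\Bigl(L^2h_N^{2(\beta-1)}+\frac{dM^2}{N}\Bigr).
\]
In particular, $\Risk_N$ obeys this bound with $M=G_g+L$.
\end{theorem}

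\begin{remark}[Partial derivatives]
The proof applies to any representation \eqref{eq:rep}, with $\nu$ replaced by $\sum_i|\lambda_i|$. A pure or mixed partial derivative has a representation with one term, $f_1=f$. The theorem then holds with $\nu=1$ and $M=G$ whenever $g\in C^k$, $f\in\F_\beta(L)$, and (b) and (d) hold.
\end{remark}

\subsection{Lower bound}

The hypotheses in the lower bound are built from a single polynomial.

\begin{lemma}[A small preimage of the quadratic]\label{lem:division}
For every $P\in\Hom_k\setminus\{0\}$ there is $q\in\Hom_{k+2}$ such that
\[
P(\partial)q=\|x\|^2\qquad\text{and}\qquad[q]\le C/\|P\|_*,
\]
where $C$ depends only on $k$.
\end{lemma}

A lower bound requires some compatibility between the parameters, since the class is empty if, for example, $L_f<\alpha$. With $c_0$ a small constant fixed in the proof, let
\begin{equation}\label{eq:abar}
\bar\alpha=\min\Bigl\{\frac{L_f}3,\ \frac G{3R},\ \frac{c_0\nu G_g}{(1+R)^{k+1}},\ \frac{c_0\nu\bar L}{(1+R)^k},\ c_0\nu L\Bigr\},
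\end{equation}
where the last entry is omitted if $\beta>2$. The dimension does not appear in \eqref{eq:abar}. We assume $\alpha\le\bar\alpha$. The proof of the lower bound in \cite{ALT} imposes restrictions of the same kind.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\beta\ge2$, $N,d\ge1$ and $h=\min\{h_N,r\}$. For every $\gamma>0$ with $\alpha\le\gamma\le\bar\alpha$,
\[
\Risk_N\ge c\,\min\Bigl\{\gamma h^2,\ \frac{\nu^2L^2h^{2(\beta-1)}}{\gamma}\Bigr\}.
\]
\end{theorem}

\begin{corollary}[Minimax rate]\label{cor:rate}
Let $\beta\ge2$ and $0<\alpha\le\bar\alpha$.

(i) For all $N,d\ge1$,
\[
c'\min\Bigl\{1,\frac{d^2}N\Bigr\}^{\frac{\beta-1}{\beta+k}}\le\Risk_N\le C'\min\Bigl\{1,\frac{d^2}N\Bigr\}^{\frac{\beta-1}{\beta+k}}.
\]
Here $c',C'>0$ depend only on $\beta,k,\sigma,\alpha,L,G,G_g,r,R$ and on positive upper and lower bounds for $\nu$. For pure and mixed partial derivatives they are therefore independent of $d$ and of the multi-index.

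(ii) Let $\beta>2$, and let $N$ be so large that $h_N\le r$, $\nu Lh_N^{\beta-2}\le\alpha$ and $d(G_g+L)^2\le NL^2h_N^{2(\beta-1)}$. Then
\[
c\,\frac{\|P\|_*^2L^2}{\alpha}\,h_N^{2(\beta-1)}\le\Risk_N\le C\,\frac{\|P\|_*^2L^2}{\alpha}\,h_N^{2(\beta-1)}.
\]
\end{corollary}

\begin{remark}[The role of the operator]
The conditions in (ii) hold once $N\ge C'd^2$, with $C'$ depending on the quantities listed in (i). Under these conditions, two operators of the same order and the same nuclear norm are equally hard, whether or not they are elliptic or factor into linear forms. For instance, the risk for $\Delta g$ exceeds the risk for $\partial_1^2g$ by a factor of exact order $d^2$.
\end{remark}

\subsection{Vanishing strong convexity}

The factor $1/\alpha$ cannot remain sharp as $\alpha\to0$, because the risk is at most $GR$. In fixed dimension, optimizing $\gamma$ in Theorem~\ref{thm:lower} gives the correct order throughout.

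\begin{theorem}[Rate uniform in $\alpha$]\label{thm:convex}
Let $\beta\ge2$ and $k\ge1$, and put
\[
\Psi_N(\alpha)=\min\Bigl\{N^{-\frac\beta{2(\beta+k)}},\ \alpha^{-1}N^{-\frac{\beta-1}{\beta+k}}\Bigr\},\qquad 0^{-1}=\infty.
\]
Then $c'\Psi_N(\alpha)\le\Risk_N\le C'\Psi_N(\alpha)$ for all $N\ge1$ and $\alpha\in[0,\bar\alpha]$. The constants $c',C'>0$ are independent of $N$ and $\alpha$, but may depend on $d$ and on the other parameters.
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for the upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
(i) Let $u$ be a unit vector. All norms on univariate polynomials of degree at most $n$ are equivalent. Applying this to $\tau\mapsto p(z+\tau tu)$ on $[-1,1]$ gives $t^m|\partial_u^mp(z)|\le C_n\sup_{z+tB}|p|$. The polarization identity
\[
\partial_{v_1}\cdots\partial_{v_m}=\frac1{2^mm!}\sum_{e\in\{\pm1\}^m}e_1\cdots e_m\,\partial^m_{e_1v_1+\dots+e_mv_m}
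\]
extends the bound to distinct directions at the cost of a factor $m^m/m!$.

(ii) We may assume $t=\|z-x\|>0$. Comparing both Taylor polynomials with $\phi$ shows that $p=\Tay_z\phi-\Tay_x\phi$ is bounded by $(1+2^s)Lt^s$ on $z+tB$. Since $D^mp(z)=D^m(\phi-\Tay_x\phi)(z)$, the claim follows from (i).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:H}]
The Taylor polynomial $\Tay_xg$ has order $\ell+k\ge k+1$. Applying $\partial_{v_{i,1}}\cdots\partial_{v_{i,k}}$ to it gives the Taylor polynomial of $f_i$ of order $\ell$. Lemma~\ref{lem:taylor}(ii) with $m=k$ thus shows that $f_i\in\F_\beta(CL)$. For $x\in\Theta$ we have $|\Tay_xg-g(x)|\le G_g+L$ on $x+B\subset\Theta^+$. Lemma~\ref{lem:taylor}(i) gives $\|\nabla f_i(x)\|\le\|D^{k+1}g(x)\|\le C(G_g+L)$.
\end{proof}

\begin{proof}[Proof of Lemmas~\ref{lem:bias} and~\ref{lem:moment}]
\textit{Reduction from $g$ to $f_i$.}
Let $U_1,\dots,U_k$ be independent and uniform on $[-1,1]$, and let $W_i=\sum_mU_mv_{i,m}$, so that $\|W_i\|\le k$. Using $k$ times the identity $\phi(z+\tau v)-\phi(z-\tau v)=2\tau\,\E\,\partial_v\phi(z+\tau U_1v)$, we obtain
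\[
A_i(z)=\sum_aw_a\,\E f_i(z+ahW_i).
\]
Fix $x$ and split $f_i$ into $\Tay_xf_i$ and a remainder. By \eqref{eq:weights},
\[
A_i(z)=\Tay_xf_i(z)+\Rem_i(z),\qquad\Rem_i(z)=\sum_aw_a\,\E\,(f_i-\Tay_xf_i)(z+ahW_i).
\]
Lemma~\ref{lem:taylor}(ii) with $m=0$ and $m=1$ gives
\begin{equation}\label{eq:rem}
|A_i(x)-f_i(x)|\le CLh^\beta,\qquad\|\nabla\Rem_i(z)\|\le CLh^{\beta-1}\quad\text{if }\|z-x\|\le(\ell+1)h.
\end{equation}

\medskip\noindent\textit{Decomposition of the estimator.}
Take $x=x_t$ and write $\zeta=\zeta_t$, $I=I_t$. The map $\tau\mapsto(\Tay_xf_i(x+\tau\zeta)-\Tay_xf_i(x-\tau\zeta))/(2\tau)$ is a polynomial of degree less than $\ell$, and its value at $0$ is $\langle\nabla f_i(x),\zeta\rangle$. By \eqref{eq:weights} again,
\begin{equation}\label{eq:decomp}
\tilde g_t=\nu d\,\sign(\lambda_I)\,\zeta\,\bigl(\langle\nabla f_I(x),\zeta\rangle+Q_I(\zeta)+Z_t\bigr),
\end{equation}
where
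\[
Q_i(u)=\sum_b\frac{w_b}{2bh}\bigl(\Rem_i(x+bhu)-\Rem_i(x-bhu)\bigr).
\]
The term $Z_t$ is a linear combination of $n_0$ noise variables. Its indices and coefficients are deterministic, and the coefficients are bounded by $Ch^{-k-1}$. So $Z_t$ is $\mathcal G_t$-measurable and $\E Z_t^2\le C\sigma^2h^{-2(k+1)}$.

The function $Q_i$ is odd, and $\|\nabla Q_i\|\le CLh^{\beta-1}$ on $B$ by \eqref{eq:rem}. For $d\ge2$, the Poincar\'e inequality on the sphere states that $\operatorname{Var}Q(\zeta)\le(d-1)^{-1}\E\|\nabla Q(\zeta)\|^2$ for $Q\in C^1$. It yields
\begin{equation}\label{eq:poincare}
\E[Q_i(\zeta)^2\mid\mathcal G_t]\le CL^2h^{2(\beta-1)}/d.
\end{equation}
For $d=1$ the same bound follows from $Q_i(0)=0$.

\medskip\noindent\textit{Bias.}
We have $\E\zeta=0$ and $\E\zeta\zeta^\top=\mathrm{Id}/d$. Given $\mathcal G_t$, the first term of \eqref{eq:decomp} therefore has mean $\sum_i\lambda_i\nabla f_i(x)=\nabla f(x)$, and the third has mean zero. For a unit vector $u$, the Cauchy--Schwarz inequality and \eqref{eq:poincare} give
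\[
d\,\bigl|\E[\langle u,\zeta\rangle Q_i(\zeta)\mid\mathcal G_t]\bigr|\le d\cdot d^{-1/2}\cdot CLh^{\beta-1}d^{-1/2}=CLh^{\beta-1}.
\]
Summing with weights $|\lambda_i|$ proves Lemma~\ref{lem:bias}.

\medskip\noindent\textit{Second moment.}
By \eqref{eq:decomp}, $\E\|\tilde g_t\|^2\le3\nu^2d^2\bigl(M^2/d+\E Q_I(\zeta)^2+\E Z_t^2\bigr)$. Inserting \eqref{eq:poincare} and the bound on $\E Z_t^2$ proves Lemma~\ref{lem:moment}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By (b), every $x\in\Theta$ satisfies
\begin{equation}\label{eq:sc}
f(x)-f^\star\le\langle\nabla f(x),x-x^\star\rangle-\frac\alpha2\|x-x^\star\|^2.
\end{equation}
The right side is at most $\nu^2M^2/(2\alpha)$, which proves the theorem if $N<n_0d$. Assume now that $N\ge n_0d$.

Let $\delta$ and $V$ be the bounds of Lemmas~\ref{lem:bias} and~\ref{lem:moment}, and let $\Delta_t=\E\|x_t-x^\star\|^2$. The projection does not increase the distance to $x^\star$, so
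\[
\E\langle\tilde g_t,x_t-x^\star\rangle\le\frac{\Delta_t-\Delta_{t+1}}{2\eta_t}+\frac{\eta_tV}2.
\]
Conditioning on $\mathcal G_t$ shows that replacing $\tilde g_t$ by $\nabla f(x_t)$ on the left costs at most $\delta\sqrt{\Delta_t}\le\delta^2/\alpha+\alpha\Delta_t/4$. Together with \eqref{eq:sc}, this gives
\[
\E[f(x_t)-f^\star]\le\frac\alpha8\bigl((t-1)\Delta_t-(t+1)\Delta_{t+1}\bigr)+\frac{2V}{\alpha(t+1)}+\frac{\delta^2}\alpha.
\]
Multiply by $t$ and sum over $t\le T$. The terms in $\Delta_t$ telescope to a nonpositive number. By convexity and $T+1\ge N/n_0$,
\[
\E[f(\hat x_N)-f^\star]\le\frac{4V}{\alpha(T+1)}+\frac{\delta^2}\alpha
\le\frac{C\nu^2}\alpha\Bigl(\frac{dM^2}N+\Bigl(1+\frac dN\Bigr)L^2h^{2(\beta-1)}+\frac{d^2\sigma^2}{Nh^{2(k+1)}}\Bigr).
\]
Here $d/N\le1$, and for $h=h_N$ the last term in the bracket equals $L^2h_N^{2(\beta-1)}$. The statement about $\Risk_N$ follows from Lemma~\ref{lem:H}.
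\end{proof}

\subsection{Proofs for the lower bound}

\begin{proof}[Proof of Lemma~\ref{lem:division}]
For $S\in\Hom_2\setminus\{0\}$, let $s_1,\dots,s_d$ be the eigenvalues of its symmetric matrix, and put $|S|_1=\sum_l|s_l|$. We first prove that
\begin{equation}\label{eq:claim}
\text{for each }p\in\Hom_k\text{ there is }u\in\Hom_{k+2}\text{ with }S(\partial)u=p\text{ and }[u]\le C[p]/|S|_1.
\end{equation}
After a rotation and a rescaling of $S$, we may assume that $S(\partial)=\sum_ls_l\partial_l^2$ and $|S|_1=1$. Put $\Lambda=\sum_l|s_l|\partial_l^2$.

\medskip\noindent\textit{Solving $\Lambda u=p$.}
Let $\phi$ be a polynomial vanishing on the unit sphere, and let $\mu>\frac12\sup_B|\Lambda\phi|$. Since $\Lambda\|x\|^2=2$, we have $\Lambda\bigl(\pm\phi+\mu(\|x\|^2-1)\bigr)>0$ on $B$. These two functions thus have no interior maximum, and so they are nonpositive on $B$. It follows that
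\begin{equation}\label{eq:maxp}
\sup_B|\phi|\le\tfrac12\sup_B|\Lambda\phi|.
\end{equation}
The linear map $v\mapsto\Lambda((1-\|x\|^2)v)$ sends the polynomials of degree at most $k$ into themselves. It is injective by \eqref{eq:maxp}, hence onto. So there is $\phi$ of degree at most $k+2$ that vanishes on the sphere and satisfies $\Lambda\phi=p$. Its homogeneous part $u$ of degree $k+2$ also satisfies $\Lambda u=p$. By Lemma~\ref{lem:taylor}(i) and \eqref{eq:maxp},
\[
[u]=\|D^{k+2}\phi(0)\|\le C\sup_B|\phi|\le C\sup_B|p|\le C[p].
\]

\medskip\noindent\textit{Arbitrary signs.}
Extend $[\cdot]$ to complex coefficients by the same formula, still with real unit directions. Let $\Omega$ be the diagonal matrix with $\Omega_{ll}=1$ if $s_l\ge0$ and $\Omega_{ll}=\sqrt{-1}$ otherwise. For a real unit vector $v$, the real and imaginary parts of $\Omega^{\pm1}v$ have norm at most $1$. By multilinearity, $[\phi\circ\Omega^{\pm1}]\le2^m[\phi]$ for every homogeneous $\phi$ of degree $m$.

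Apply the previous step to the real and imaginary parts of $p\circ\Omega^{-1}$. This gives $\tilde u$ with $\Lambda\tilde u=p\circ\Omega^{-1}$ and $[\tilde u]\le C[p]$. Since $s_l\Omega_{ll}^2=|s_l|$, we have $S(\partial)(\tilde u\circ\Omega)=(\Lambda\tilde u)\circ\Omega=p$. So $u=\operatorname{Re}(\tilde u\circ\Omega)$ satisfies \eqref{eq:claim}.

\medskip\noindent\textit{Duality.}
By \eqref{eq:dual}, choose $p\in\Hom_k$ with $[p]\le1$ and $P(\partial)p=\nu$. For any $S\neq0$, with $u$ as in \eqref{eq:claim},
\[
\nu=(PS)(\partial)u\le\|PS\|_*\,[u]\le C\|PS\|_*/|S|_1.
\]
Multiplication by $P$ is injective. Hence $PS\mapsto S(\partial)\|x\|^2=2\sum_ls_l$ is a well-defined linear functional on the subspace $P\Hom_2$ of $(\Hom_{k+2},\|\cdot\|_*)$. By the last display, its norm is at most $2C/\nu$. The Hahn--Banach theorem extends it to $\Hom_{k+2}$ with the same norm. The extension has the form $Q\mapsto Q(\partial)q$ for some $q\in\Hom_{k+2}$ with $[q]\le2C/\nu$. Then
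\[
S(\partial)\bigl(P(\partial)q-\|x\|^2\bigr)=0\qquad\text{for all }S\in\Hom_2.
\]
The polynomial in parentheses belongs to $\Hom_2$, so it is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
After a translation, $rB\subset\Theta$, and then $\Theta^+\subset(1+R)B$.

\medskip\noindent\textit{Construction of the hypotheses.}
Let $q$ be given by Lemma~\ref{lem:division}. By homogeneity,
\begin{equation}\label{eq:q}
\|D^mq(x)\|\le C\nu^{-1}\|x\|^{k+2-m},\qquad m\le k+2,
\end{equation}
and the higher derivatives vanish. Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$, and put $\psi(x)=\chi(\|x\|^2)$. On $B$, the first two derivatives of $\|x\|^2$ have norm at most $2$ and the others vanish. By the chain rule, $\|D^m\psi\|$ is bounded by a constant depending only on $m$.

With a small constant $c_1\le1/4$, set
\[
\rho=c_1\min\{h,\ \nu Lh^{\beta-1}/\gamma\}.
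\]
For $\theta\in\{\pm\rho/\sqrt d\}^d$, so that $\|\theta\|=\rho$, define
\[
g_\theta=\gamma q-\varphi_\theta,\qquad\varphi_\theta(x)=\gamma\,\psi(x/h)\,\langle\theta,\nabla q(x)\rangle,\qquad f_\theta=P(\partial)g_\theta.
\]
The function $\varphi_\theta$ is supported in $hB$. Leibniz's rule and \eqref{eq:q} give
\begin{equation}\label{eq:bump}
\sup_x\|D^m\varphi_\theta(x)\|\le C\gamma\rho\,\nu^{-1}h^{k+1-m},\qquad m\le\ell+k+1.
\end{equation}
This range includes $m=k+2$.

\medskip\noindent\textit{Verification of (a).}
Let $n=\ell+k$ and $\tau=\|z-x\|/h$. Using \eqref{eq:bump} with $m=n$ and with $m=n+1$, and then $n<\beta+k\le n+1$, we get
\[
|\varphi_\theta(z)-\Tay_x\varphi_\theta(z)|\le\frac{C\gamma\rho h^{k+1}}\nu\min\{\tau^n,\tau^{n+1}\}\le\frac{C\gamma\rho}{\nu h^{\beta-1}}\|z-x\|^{\beta+k}.
\]
So $\varphi_\theta\in\F_{\beta+k}(L/2)$ if $c_1$ is small. If $\beta>2$, the Taylor remainder of $\gamma q$ is zero. If $\beta=2$, it is at most $C\gamma\nu^{-1}\|z-x\|^{k+2}$, and $C\gamma/\nu\le L/2$ by \eqref{eq:abar} if $c_0$ is small.

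\medskip\noindent\textit{Verification of (b)--(d) and (g).}
We have $f_\theta=\gamma\|x\|^2-P(\partial)\varphi_\theta$. By \eqref{eq:rep} and \eqref{eq:bump}, for small $c_1$,
\[
\|D^2P(\partial)\varphi_\theta\|\le\nu\|D^{k+2}\varphi_\theta\|\le C\gamma\rho/h\le\gamma.
\]
The eigenvalues of $\nabla^2f_\theta$ thus lie in $[\gamma,3\gamma]$ everywhere, which gives (b) and (c). For $\|x\|<h/2$ the cutoff equals $1$. Since $P(\partial)$ commutes with $\partial_\theta$, on this ball
\[
f_\theta(x)=\gamma\|x\|^2-2\gamma\langle\theta,x\rangle.
\]
As $\rho\le h/4\le r/4$, the global minimizer of $f_\theta$ is $\theta$, an interior point of $\Theta$. This is (g). Also $\|\nabla f_\theta\|\le3\gamma R\le G$ on $\Theta$, which is (d). Moreover,
\begin{equation}\label{eq:growth}
f_\theta(x)-f_\theta^\star\ge\frac\gamma2\|x-\theta\|^2.
\end{equation}

\medskip\noindent\textit{Verification of (e) and (f).}
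Since $\rho\le h\le R$, the bounds \eqref{eq:q} and \eqref{eq:bump} give $\|D^mg_\theta\|\le C\gamma\nu^{-1}(1+R)^{k+2-m}$ on the convex set $\Theta^+$ for $m=1,2$. Both conditions follow from \eqref{eq:abar} if $c_0$ is small. Hence $g_\theta\in\F^P_\alpha$.

\medskip\noindent\textit{Kullback--Leibler divergences.}
Let $\theta^l$ be $\theta$ with the sign of its $l$-th coordinate reversed. For every $z\in\R^d$, by \eqref{eq:q} and $h\le h_N$,
\[
\sum_{l=1}^d\bigl(g_\theta(z)-g_{\theta^l}(z)\bigr)^2=\frac{4\gamma^2\rho^2}d\,\psi(z/h)^2\|\nabla q(z)\|^2\le\frac{Cc_1^2L^2h^{2(\beta+k)}}d\le Cc_1^2\,\frac{\sigma^2d}N.
\]
Fix a procedure, which we may assume makes exactly $N$ queries. Let $\mathbb P_\theta$ be the joint law of its seed and observations under $g_\theta$. By the chain rule for divergences, for small $c_1$,
\[
\sum_{l=1}^d\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^l})=\frac1{2\sigma^2}\sum_{t=1}^N\E_\theta\sum_{l=1}^d\bigl(g_\theta(z_t)-g_{\theta^l}(z_t)\bigr)^2\le\frac d2.
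\]
Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the Cauchy--Schwarz inequality give $\sum_l\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^l})\le d/2$.

\medskip\noindent\textit{Conversion to optimization error.}
We conclude by Assouad's argument. Let $\hat\theta$ be a vertex of the hypercube nearest to $\hat x_N$, with ties broken by a fixed rule. Each $l$ with $\hat\theta_l\ne\theta_l$ contributes at least $\rho^2/d$ to $\|\hat x_N-\theta\|^2$. Also
\[
\mathbb P_\theta(\hat\theta_l\ne\theta_l)+\mathbb P_{\theta^l}(\hat\theta_l=\theta_l)\ge1-\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^l}).
\]
Summing over $l$ and averaging over $\theta$ yields
\[
2^{-d}\sum_\theta\E_\theta\|\hat x_N-\theta\|^2\ge\frac{\rho^2}{2d}\Bigl(d-\frac d2\Bigr)=\frac{\rho^2}4.
\]
By \eqref{eq:growth}, $\Risk_N\ge\gamma\rho^2/8$, which is the claimed bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
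Take $\gamma=\alpha$ in Theorem~\ref{thm:lower}. The lower bound in (i) follows from $h\ge c'\min\{1,d^2/N\}^{1/(2(\beta+k))}$ and $2\le2(\beta-1)$. For the upper bound, use $\Risk_N\le GR$ if $N\le d^2$. If $N>d^2$, use Theorem~\ref{thm:upper} and $d/N\le(d^2/N)^{(\beta-1)/(\beta+k)}$.

Under the conditions of (ii), we have $h=h_N$, and the minimum in Theorem~\ref{thm:lower} equals its second entry. The first term in Theorem~\ref{thm:upper} dominates the second.
\end{proof}

\subsection{Proofs for vanishing strong convexity}

Let $K(\eps)=\{x\in\Theta:f(x)\le f^\star+\eps\}$. The procedure follows the shape of these convex sets as $\eps$ is repeatedly halved. We use John's theorem \cite{John}: if $z+\Gamma B$ is the ellipsoid of largest volume in a convex body $H$, called its John ellipsoid, then $H\subset z+d\,\Gamma B$.

Call a nondegenerate ellipsoid $\mathcal E=z+\Gamma B\subset\Theta$ \emph{$\eps$-good} if $\mathcal E\subset K(\eps)\subset z+64d\,\Gamma B$. Whether or not $\mathcal E$ is good, let $\mathcal X(\mathcal E)$ be a maximal $\frac1{32}$-separated subset of $\Theta\cap(z+64d\,\Gamma B)$ for the norm with unit ball $\Gamma B$. By comparison of volumes, it has at most $n_d=(1+4096d)^d$ points.

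\begin{lemma}[One halving step]\label{lem:halve}
Let $f$ be convex and continuous on $\Theta$, let $\mathcal E$ be $\eps$-good, and suppose that $|\hat f-f|\le\eps/16$ on $\mathcal X=\mathcal X(\mathcal E)$. Put
\begin{equation}\label{eq:hull}
\mu=\min_{\mathcal X}\hat f,\qquad H=\operatorname{conv}\{x\in\mathcal X:\hat f(x)\le\mu+5\eps/16\}.
\end{equation}
Then $\mu\le f^\star+\eps/8$, the set $H$ has nonempty interior, and its John ellipsoid is $(\eps/2)$-good.
\end{lemma}

\begin{proof}
The statement is affine invariant, so assume $\mathcal E=B$. Write $K=K(\eps)\supset B$. Every point of $K$ is within $\frac1{32}$ of $\mathcal X$. By convexity, $(1-t)x^\star+tK\subset K(t\eps)$ for $t\in[0,1]$.

In particular, $K(\eps/16)$ contains a ball of radius $\frac1{16}$, and hence a point of $\mathcal X$. Thus $f^\star-\eps/16\le\mu\le f^\star+\eps/8$. It follows that
\[
\mathcal X\cap K(\eps/8)\subset H\subset K(\eps/2).
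\]
If $y\in\frac78x^\star+\frac1{16}K$, then $y+\frac1{32}B\subset\frac78x^\star+\frac18K\subset K(\eps/8)$. So a point of $\mathcal X$ nearest to $y$ belongs to $H$. Therefore
\[
\tfrac78x^\star+\tfrac1{16}K\subset H+\tfrac1{32}B\subset H+\tfrac1{32}K.
\]
Subtracting support functions gives $\frac78x^\star+\frac1{32}K\subset H$, so $H$ has nonempty interior. Let $z'+\Gamma'B\subset H\subset K(\eps/2)$ be its John ellipsoid. Then
\[
K(\eps/2)-z'\subset K-K\subset32(H-H)\subset64d\,\Gamma'B.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
In this proof, primed constants may depend on all parameters except $N$ and $\alpha$.

For the lower bound, apply Theorem~\ref{thm:lower} with $\gamma=\max\{\alpha,\bar\alpha N^{-(\beta-2)/(2(\beta+k))}\}$. Since $h\ge c'N^{-1/(2(\beta+k))}$, both entries of the minimum are at least $c'\Psi_N(\alpha)$.

Theorem~\ref{thm:upper} gives $\Risk_N\le C'\alpha^{-1}N^{-(\beta-1)/(\beta+k)}$. It remains to reach the error $C'N^{-\beta/(2(\beta+k))}$ for convex $f$.

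\medskip\noindent\textit{Estimating one value of $f$.}
Let $x$ be determined by the past. Draw a uniform sign $\varsigma$, compute $\sum_i\lambda_i\hat A_i(x)$ with every $v_{i,1}$ replaced by $\varsigma v_{i,1}$, and multiply the result by $\varsigma$. This is possible because $k\ge1$. The substitution $e_1\mapsto\varsigma e_1$ in \eqref{eq:A} shows that the noiseless part is still $\sum_i\lambda_iA_i(x)$. The noise part is multiplied by $\varsigma$.

Let $\hat f(x)$ be the average of $n$ repetitions with independent signs, made at deterministic times. Their noise parts are orthogonal in $L^2$. By Lemma~\ref{lem:H} and \eqref{eq:rem},
\[
\E(\hat f(x)-f(x))^2\le C'\bigl(h^{2\beta}+n^{-1}h^{-2k}\bigr).
\]
Taking $h=c'\tau^{1/\beta}$, we obtain mean squared error at most $\tau^2$ from at most $C'(1+\tau^{-2(\beta+k)/\beta})$ queries, for any $\tau>0$.

\medskip\noindent\textit{The procedure.}
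Fix an integer $J\ge0$ and let $\eps_j=2^{-j}GR$. The John ellipsoid $\mathcal E_0$ of $\Theta$ is $\eps_0$-good, because $K(\eps_0)=\Theta$. At stage $j=0,\dots,J$, compute estimates $\hat f_j$ at all points of $\mathcal X(\mathcal E_j)$ with mean squared error at most
\[
\tau_j^2=2^{(J-j)/2}\eps_J^2/n_d.
\]
If there are fewer than $n_d$ points, add dummy evaluations, so that the query schedule is deterministic. Form $\mu_j$ and $H_j$ by \eqref{eq:hull} with $\eps=\eps_j$, and let $X_j$ be a point attaining $\mu_j$. Let $\mathcal E_{j+1}$ be the John ellipsoid of $H_j$, or $\mathcal E_j$ if $H_j$ has empty interior. Only finitely many ellipsoids can occur, so all choices can be made measurably. The output is $\hat x_N=X_{\hat\jmath}$, where $\hat\jmath$ minimizes $\mu_j+\eps_j/16$.

Summing a geometric series, we see that the number of queries is at most
\begin{equation}\label{eq:cost}
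C'\sum_{j=0}^J\bigl(1+\tau_j^{-2(\beta+k)/\beta}\bigr)\le C''\,2^{2J(\beta+k)/\beta}.
\end{equation}

\medskip\noindent\textit{Error bound.}
Let $D_j=\max_{\mathcal X(\mathcal E_j)}|\hat f_j-f|$, so that $\E D_j^2\le2^{(J-j)/2}\eps_J^2$. Let $\kappa$ be the first $j$ with $D_j>\eps_j/16$, and put $\kappa=J+1$ if there is none. We claim that
\begin{equation}\label{eq:select}
f(\hat x_N)-f^\star\le\eps_\kappa+\sum_{j=0}^J(D_j-\eps_j/16)_+.
\end{equation}
For $\kappa=0$ this holds because $K(\eps_0)=\Theta$. For $\kappa\ge1$, Lemma~\ref{lem:halve} and induction show that $\mathcal E_{\kappa-1}$ is $\eps_{\kappa-1}$-good and that $\mu_{\kappa-1}\le f^\star+\eps_{\kappa-1}/8$. Hence
\[
\mu_{\hat\jmath}+\eps_{\hat\jmath}/16\le f^\star+3\eps_{\kappa-1}/16\le f^\star+\eps_\kappa.
\]
Now \eqref{eq:select} follows from $f(\hat x_N)\le\mu_{\hat\jmath}+D_{\hat\jmath}$.

If $\kappa\le J$, then $\eps_\kappa\le256D_\kappa^2/\eps_\kappa$. Also $(D_j-\eps_j/16)_+\le16D_j^2/\eps_j$ for every $j$. Therefore
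\[
\E[f(\hat x_N)-f^\star]\le\eps_{J+1}+272\sum_{j=0}^J\frac{\E D_j^2}{\eps_j}\le\eps_J\Bigl(\frac12+272\sum_{m\ge0}2^{-m/2}\Bigr)\le1000\,\eps_J.
\]
Choose the largest $J$ for which the right side of \eqref{eq:cost} is at most $N$. Then $\eps_J\le C'N^{-\beta/(2(\beta+k))}$. If there is no such $J$, then $N<C''$ and the trivial bound $GR$ suffices.
\end{proof}

\section{Discussion and conclusion}

For strongly convex targets, the three sources of difficulty separate. The order of the operator fixes the exponent $(\beta-1)/(\beta+k)$. The dimension enters through the ratio $d^2/N$. For $\beta>2$ and large $N$, the coefficients of the operator enter only through its nuclear norm.

Some questions are not settled here. The upper constant in Theorem~\ref{thm:convex} grows at least exponentially with $d$, so we do not determine the joint dependence on $d$ and $\alpha$ when $\alpha$ is much smaller than $\nu Lh_N^{\beta-2}$. We count queries only. An optimal or nearly optimal representation \eqref{eq:rep} is explicit for partial derivatives and for second-order operators, but we do not address its computation in general. Finally, the lower bound uses the homogeneity of $P$. For operators with lower-order terms, different terms may determine the risk at different budgets.

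\end{document}
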